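# A Simple Approximation Algorithm for Knapsack Median Using Laminar Families

Claude

*Autonomous unpublished manuscript*

**Abstract** Knapsack median asks for a set of facilities of bounded total weight that minimizes the connection cost of clients in a metric space. Byrka, Pensyl, Rybicki, Spoerhase, Srinivasan and Trinh gave a deterministic $(17.46+\epsilon)$-approximation by sparsifying the instance and rounding a linear program. We give a short, elementary proof of their theorem, with the ratio lowered to $15+\epsilon$. Our algorithm is deterministic, never exceeds the budget, and runs in time polynomial in the input size and $1/\epsilon$. It needs neither an LP relaxation nor sparsification: greedy filtering replaces the objective by penalties on a laminar family, and a knapsack dynamic program minimizes these penalties. Smaller ratios are known through iterative rounding; our contribution is the simpler proof.

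## 1 Introduction

An instance of KNAPSACK MEDIAN (KM) consists of clients $\mathcal C$ and facilities $\mathcal F$ in a common metric $c$, a weight $w_i\ge 0$ for each facility, and a budget $B$. We must open facilities of total weight at most $B$ so as to minimize the sum of the distances from the clients to their nearest open facilities. Unit weights give the $k$-MEDIAN problem.

Krishnaswamy et al. [14] obtained a constant factor for KM by allowing the budget to be exceeded. Kumar [16] removed this violation, and his factor of 2700 was lowered to 34 by Charikar and Li [9] and to 32 by Swamy [17]. Byrka et al. [6, Theorem 3] then reached $17.46+\epsilon$, which is the result we reprove. Iterative rounding has since given $7.081+\epsilon$ (Krishnaswamy, Li and Sandeep [15]) and $6.387+\epsilon$ (Gupta, Moseley and Zhou [11]), the best ratio known to us.

All of these algorithms start from an LP relaxation whose integrality gap is unbounded. The three that achieve $17.46+\epsilon$ or better first guess parts of an optimal solution, so that the remaining instance is sparse. They then strengthen the LP, round it until only a few exceptional variables remain, and use sparsity to pay for the exceptions. Our proof has none of these stages. It consists of three short lemmas.

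The first lemma is geometric. We filter the clients greedily at each distance scale, giving every client a nearby center and every center a set of nearby facilities. These sets form a laminar family. A client pays a penalty at each scale where its center's set contains no open facility, and the penalties cover its connection cost.

The penalties can be much too large if a center represents many clients and happens to be far from the optimal solution. The second lemma deals with this without knowing anything about the optimum. We repeat the filtering, always preferring as centers those clients that have so far represented the fewest clients. On average, every client then represents about one client, so the average penalty is within a constant factor of the cost for *every* solution.

The third lemma minimizes laminar penalties under the budget by the usual rounding and dynamic programming for knapsack [13]. This is the only place where the weights appear.

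The closest earlier argument is that of Chakrabarty and Negahbani [7] for knapsack *center* with outliers. At a single radius, they apply the filtering of Hochbaum and Shmoys [12], value each selected ball by the number of clients it represents, and solve a knapsack problem. They find a good filtering order with the ellipsoid method. We handle all radii at once and find the orders by counting. Also close is the algorithm of Etesami [10] for data placement, which charges for missed balls at many scales. There the balls are chosen from an LP solution, need not be nested, and are rounded by a network flow.

Our other tools are also borrowed. Clusters are merged at geometric scales in [2], shifted geometric radii appear in [15], and the potential argument in Lemma 2 is the one behind Blackwell's approachability theorem [4]. The form of Theorem 1 is modeled on probabilistic tree embeddings [3, 8], although it preserves only total costs and not individual distances.

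Section 2 contains the whole proof. Section 3 covers client demands and opening costs, two extensions mentioned in [6]. We do not treat the separate bi-factor result of that paper, which violates the budget.

### 1.1 Preliminaries

Put $n=|\mathcal F|+|\mathcal C|$ and fix a rational $\epsilon\in(0,1]$. The input is rational, so after scaling we may take all distances to be integers. Distinct points may be at distance zero. Let $\Delta=\max\{1,\max_{i\in\mathcal F,j\in\mathcal C}c_{ij}\}$.

A *solution* is a nonempty set $S\subseteq\mathcal F$. It is *feasible* if $\sum_{i\in S}w_i\le B$, and we assume that a feasible solution exists. We write
$$c(j,S)=\min_{i\in S}c_{ij},\qquad \operatorname{cost}(S)=\sum_{j\in\mathcal C}c(j,S),$$
and let $\mathrm{OPT}$ be the least cost of a feasible solution.

A family $\mathcal L$ of subsets of $\mathcal F$ is *laminar* if any two members are disjoint or nested. A *laminar penalty function* has the form
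$$\Phi(S)=\sum_{A\in\mathcal L:\ A\cap S=\emptyset}\pi_A ,$$
where $\mathcal L$ is laminar and the penalties $\pi_A$ are nonnegative integers. We allow $\emptyset\in\mathcal L$, in which case its penalty is always paid. If a set is listed several times, we add its penalties.

## 2 A simple approximation algorithm for Knapsack Median

### 2.1 Filtering at every scale

Fix a *shift* $u\in\{1,2\}$ and define radii
$$r_0=0,\qquad r_t=4^{t-1}u\quad(t\ge1).$$
Let $T=O(1+\log\Delta)$ be the first index with $r_T\ge\Delta$. The *levels* are $t=0,\dots,T-1$.

Algorithm 1 receives an order of the clients for each level. It maintains a partition of $\mathcal F$ into *blocks*, and at level $t$ it gives each client $j$ a *center* $\sigma_t(j)\in\mathcal C$.

**Algorithm 1** FILTER

Start with every facility in a block of its own. For $t=0,\dots,T-1$:

1. For each client $j$, let $A_t(j)$ be the union of all blocks that contain a facility within distance $r_t$ of $j$. This set may be empty.
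2. While some client has no level-$t$ center, let $k$ be the first such client in the order for level $t$. Set $\sigma_t(k)=k$. Also set $\sigma_t(j)=k$ for every $j$ that has no level-$t$ center and satisfies $A_t(j)\cap A_t(k)\ne\emptyset$.
3. For each level-$t$ center $k$ with $A_t(k)\neq\emptyset$, merge the blocks of $A_t(k)$ into one block.

The output is the function
$$\Phi(S)=5\sum_{t=0}^{T-1}(r_{t+1}-r_t)\,\bigl|\{j\in\mathcal C: A_t(\sigma_t(j))\cap S=\emptyset\}\bigr|. \tag{1}$$
The *load* of client $k$ at level $t$ is $\ell_t(k)=|\{j:\sigma_t(j)=k\}|$, which is zero unless $k$ is a center.

**Lemma 1** *For any choice of orders, $\Phi$ is a laminar penalty function, and every solution $S$ satisfies*
$$\operatorname{cost}(S)\ \le\ \Phi(S)\ \le\ 5\sum_{k\in\mathcal C}\ \sum_{t:\ r_t<c(k,S)}(r_{t+1}-r_t)\,\ell_t(k).$$

*Proof* By Step 2, distinct centers $k$ of one level have disjoint sets $A_t(k)$. So Step 3 is well defined, and every nonempty set in (1) is a block at some time. Blocks are only ever merged, so these sets form a laminar family.

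We claim that all blocks have diameter at most $r_t$ when level $t$ begins. This is true for $t=0$. If it is true for $t$, then every facility of $A_t(k)$ is within $2r_t$ of $k$. Hence $A_t(k)$ has diameter at most $4r_t\le r_{t+1}$, and the claim holds for $t+1$.

Next, if $k=\sigma_t(j)$, then every facility of $A_t(k)$ is within $5r_t$ of $j$. For $j=k$ we have just shown this. For $j\ne k$, the sets $A_t(j)$ and $A_t(k)$ are intersecting unions of blocks, so they share a whole block. That block contains a facility within $r_t$ of $j$, and $A_t(k)$ has diameter at most $4r_t$.

Now fix a client $j$. Let $s$ be the first level at which $S$ meets $A_s(\sigma_s(j))$, or $s=T$ if there is none. Then $c(j,S)\le5r_s$, by the previous paragraph or because $r_T\ge\Delta$. Client $j$ contributes at least $5\sum_{t<s}(r_{t+1}-r_t)=5r_s$ to (1). Summing over $j$ gives the first inequality.

For the second, group the clients counted in (1) by their centers. The set $A_t(k)$ contains all facilities within $r_t$ of $k$, so $S$ can miss it only if $r_t<c(k,S)$. $\square$

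### 2.2 Balancing the loads

If all loads were 1, the upper bound in Lemma 1 would telescope to $O(\operatorname{cost}(S))$. We now make this nearly true on average.

**Algorithm 2** BALANCE$(u)$

Set $e_t(j)=0$ for all levels $t$ and clients $j$. Repeat $N=\lceil n^2/\epsilon^2\rceil$ times:

1. Run FILTER with shift $u$, ordering the clients at level $t$ by nondecreasing $e_t(j)$. Output the resulting function.
2. Add $\ell_t(j)-1$ to $e_t(j)$ for all $t$ and $j$.

**Lemma 2** *For each level $t$ and client $k$, the average of $\ell_t(k)$ over the $N$ runs is at most $1+\epsilon$.*

*Proof* Fix $t$ and drop it from the notation. Consider one run, and let $e\in\mathbb Z^{\mathcal C}$ be the vector of counters before it. The center of a client comes no later in the order than the client itself, so
$$\langle e,\ell-\mathbf 1\rangle=\sum_{j\in\mathcal C}\bigl(e(\sigma(j))-e(j)\bigr)\le0 .$$
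The loads are nonnegative and sum to $|\mathcal C|$, so $\|\ell-\mathbf 1\|_2^2=\|\ell\|_2^2-|\mathcal C|\le n^2$. Therefore
$$\|e+\ell-\mathbf 1\|_2^2\le\|e\|_2^2+n^2 .$$
After $N$ runs we have $e(k)\le\|e\|_2\le n\sqrt N$. The average load of $k$ is thus $1+e(k)/N\le1+n/\sqrt N\le1+\epsilon$. $\square$

**Theorem 1** *Let $\Phi_1,\dots,\Phi_{2N}$ be the laminar penalty functions produced by* BALANCE$(1)$ *and* BALANCE$(2)$. *Every solution $S$ satisfies*
$$\operatorname{cost}(S)\le\Phi_s(S)\ \text{ for all }s,\qquad\quad \frac1{2N}\sum_{s=1}^{2N}\Phi_s(S)\le15(1+\epsilon)\operatorname{cost}(S).$$

*Proof* The first statement is part of Lemma 1. For the second, let $\lceil x\rceil_u$ be the smallest of the numbers $0,u,4u,16u,\dots$ that is at least $x$. By Lemmas 1 and 2, the $N$ functions with shift $u$ have average value at $S$ at most
$$5(1+\epsilon)\sum_{k\in\mathcal C}\ \sum_{t:\ r_t<c(k,S)}(r_{t+1}-r_t)\ =\ 5(1+\epsilon)\sum_{k\in\mathcal C}\lceil c(k,S)\rceil_u .$$
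It remains to check that $\frac12(\lceil x\rceil_1+\lceil x\rceil_2)\le3x$ for every integer $x\ge0$. This is clear for $x=0$. Otherwise let $q$ be the power of two with $x\le q<2x$. The two rounded values are $q$ and $2q$ in some order, and their mean is $3q/2<3x$. $\square$

### 2.3 Minimizing laminar penalties

**Lemma 3** *Let $\Phi$ be a laminar penalty function, and let $\Phi^*$ be its minimum over feasible solutions. A feasible solution $S$ with $\Phi(S)\le(1+\epsilon)\Phi^*$ can be found in time polynomial in the input size and $1/\epsilon$.*

*Proof* The penalty of $\emptyset$ is a nonnegative constant, so we may discard it. Add sets of penalty zero until $\mathcal L$ is a binary tree: the root is $\mathcal F$, the leaves are the singletons, and each inner node is the disjoint union of its two children. There are fewer than $2n$ nodes.

Let $U$ be the smallest of $1,2,4,\dots$ that is at least $\Phi^*$. We may assume that $U$ is known: try every power of two until the sum of all penalties is reached, and keep the best feasible result. Put $\mu=\epsilon U/(4n)$, and let $\Phi'$ be the function with penalties $\lceil\pi_A/\mu\rceil$. Then for all $S$,
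$$\Phi(S)\le\mu\,\Phi'(S)\le\Phi(S)+\epsilon U/2. \tag{2}$$
In particular, a feasible solution $S^\circ$ with $\Phi(S^\circ)=\Phi^*$ has $\Phi'(S^\circ)\le K:=\lceil4n/\epsilon\rceil+2n$.

For a node $A$ and a set $S\subseteq A$, the *value* of $S$ at $A$ is the total rounded penalty of the nodes $A'\subseteq A$ that $S$ misses. The *signature* of $S$ at $A$ records this value and whether $S$ is empty. For each node and each attainable signature of value at most $K$, we store a set of minimum weight with that signature.

At a leaf there are only two sets to consider. At a node $A$ with children $A_1,A_2$, the signature of $S$ is determined by those of $S\cap A_1$ and $S\cap A_2$. The values of these two parts are at most the value of $S$, and their weights add up to the weight of $S$. So it suffices to try the $O(K^2)$ unions of a set stored at $A_1$ and a set stored at $A_2$.

Among the nonempty sets of weight at most $B$ stored at the root, return a set $S$ of least value. The set stored for the signature of $S^\circ$ is a candidate, so $\Phi'(S)\le\Phi'(S^\circ)$. If $\Phi^*=0$, then $\Phi'(S^\circ)=0$ and hence $\Phi(S)=0$. Otherwise $U\le2\Phi^*$, and (2) gives $\Phi(S)\le\mu\Phi'(S^\circ)\le(1+\epsilon)\Phi^*$. $\square$

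### 2.4 A $(15+\epsilon)$-approximation algorithm

**Algorithm 3** KNAPSACKMEDIAN

1. Compute $\Phi_1,\dots,\Phi_{2N}$ by BALANCE$(1)$ and BALANCE$(2)$.
2. Apply Lemma 3 to each $\Phi_s$, obtaining a feasible solution $S_s$.
3. Return the $S_s$ of least cost.

**Theorem 2** *Algorithm 3 is deterministic, runs in time polynomial in the input size and $1/\epsilon$, and returns a feasible solution of cost at most $15(1+\epsilon)^2\,\mathrm{OPT}$.*

*Proof* The algorithm makes $2N=O(n^2/\epsilon^2)$ calls to FILTER and to Lemma 3, each taking polynomial time. Let $S^*$ be an optimal solution. By Theorem 1, some index $s$ has $\Phi_s(S^*)\le15(1+\epsilon)\mathrm{OPT}$. For this index,
$$\operatorname{cost}(S_s)\le\Phi_s(S_s)\le(1+\epsilon)\Phi_s(S^*)\le15(1+\epsilon)^2\,\mathrm{OPT}.\qquad\square$$

Taking $\epsilon=1/15$ gives the ratio $256/15<17.46$, which proves the theorem of Byrka et al. Running the algorithm with $\epsilon/45$ in place of $\epsilon$ gives the ratio $15+\epsilon$.

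## 3 Knapsack Median with demands and opening costs

Now let client $j$ have a demand $d_j>0$ and facility $i$ an opening cost $f_i\ge0$. We minimize $f(S)+\sum_j d_j\,c(j,S)$ over feasible solutions, where $f(S)=\sum_{i\in S}f_i$. After scaling, demands and opening costs are integers as well.

Count client $j$ with multiplicity $d_j$, both in (1) and in the loads. Lemma 1 then holds with the same proof, with $\sum_jd_j\,c(j,S)$ in place of $\operatorname{cost}(S)$. The argument of Lemma 2, however, would need too many runs when the demands are exponentially large.

Instead, we analyze a random choice of centers, as in the pivoting algorithm of Ailon, Charikar and Newman [1]. We remove the randomness by keeping a distribution of small support, following Buchbinder and Feldman [5]. Linear programming enters here, but only to compute convex combinations.

**Lemma 4** *For either shift, we can compute in deterministic polynomial time at most $nT+1$ runs of* FILTER, *and a distribution on them, such that $\mathrm E[\ell_t(k)]=d_k$ for all $t$ and $k$.*

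*Proof* View a run as a sequence of at most $nT$ steps, each choosing one center from the clients that still lack a center at the current level. Define the load vector of a partial run by counting each client without a level-$t$ center as its own level-$t$ center. The empty run then has the load vector $D$ with $D_t(k)=d_k$.

Consider an unfinished run at level $t$. Let $W$ be the set of clients without a level-$t$ center, and let $d(W)$ be their total demand. Choose $k\in W$ as the next center with probability $d_k/d(W)$. Load can move only between distinct $j,k\in W$ with $A_t(j)\cap A_t(k)\ne\emptyset$. For such a pair, load $d_j$ moves from $j$ to $k$ with probability $d_k/d(W)$, and load $d_k$ moves from $k$ to $j$ with probability $d_j/d(W)$. These moves cancel in expectation. So the load vector of the run is a convex combination of the load vectors of its at most $n$ one-step extensions.

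We maintain a list of partial runs whose load vectors $\ell^{(s)}$ have $D$ in their convex hull, starting with the empty run. In each round, replace every unfinished run by all its one-step extensions. By the previous paragraph, the system
$$\sum_s\lambda_s\ell^{(s)}=D,\qquad\sum_s\lambda_s=1,\qquad\lambda\ge0$$
remains feasible. Compute a basic feasible solution and keep only the runs in its support, of which there are at most $nT+1$.

Each system has at most $n(nT+1)$ variables, and its coefficients are integers bounded by the total demand. So a round takes polynomial time. After $nT$ rounds all runs are finished, and the last $\lambda$ is the required distribution. $\square$

**Theorem 3** *KM with client demands and facility opening costs has a deterministic $(15+\epsilon)$-approximation algorithm that runs in time polynomial in the input size and $1/\epsilon$.*

*Proof* Let $S^*$ be optimal. Repeat the proof of Theorem 1 with Lemma 4 in place of Lemma 2. It shows that one of the functions $\Phi$ computed for the two shifts satisfies $\Phi(S^*)\le15\sum_jd_j\,c(j,S^*)$.

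Lemma 3 also holds for the objective $f+\Phi$. Round each $f_i$ to $\lceil f_i/\mu\rceil$, include the rounded opening costs of a set in its value, and include $f(\mathcal F)$ in the range searched for $U$. There are now fewer than $3n$ rounded terms, so the proof goes through with $\mu=\epsilon U/(6n)$ and $K=\lceil6n/\epsilon\rceil+3n$.

Apply this to every computed function and return the best solution. For the function $\Phi$ above, we obtain a feasible $S$ with
$$f(S)+\sum_jd_j\,c(j,S)\le f(S)+\Phi(S)\le(1+\epsilon)\bigl(f(S^*)+\Phi(S^*)\bigr)\le15(1+\epsilon)\mathrm{OPT}.$$
Replacing $\epsilon$ by $\epsilon/15$ completes the proof. $\square$

## 4 Discussion

The integrality gap of KM never arises in our proof, because the budget is never relaxed. The functions of Theorem 1 depend only on the locations of the clients and facilities, and the dynamic program enforces the budget exactly. The same reduction therefore applies to any constraint on the open facilities: a $\rho$-approximation for laminar penalties under that constraint gives a $15(1+\epsilon)\rho$-approximation for the corresponding median problem.

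Our constant is the product of a factor 5 from filtering and a factor 3 from rounding distances to radii, and we have not optimized it. We do not know the best possible constant in Theorem 1. A polynomial-time construction with a constant below 6.387 would improve on [11].
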